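# Euler Sampling for Smoothed Flow Matching: Sharp Rates With and Without Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian-smoothed flow matching carries a source law to a target along a chosen coupling, by either an ODE or a score-corrected SDE. Guan, Balasubramanian and Kasiviswanathan (2026) control the Euler error of the SDE through the displacement of the coupling. For outcomes in a cube of fixed dimension, their analysis gives $W_1$ error $O(N^{-1/4})$ after $N$ steps. We determine how far this can be improved. With exact fields and in every fixed dimension $d\ge3$, the best worst-case error over all smoothing and noise levels has order $N^{-2/5}$. Without noise it has order $N^{-1/3}$. Stochastic sampling therefore needs polynomially fewer steps, even in the absence of estimation error. The lower bounds rest on a coupling whose Euler errors accumulate over the whole run, although every particle travels in a straight line.

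## 1 Introduction

Flow matching connects paired source and target outcomes by straight segments and follows their average velocity. For counterfactual generation, Guan et al. (2026) smooth this interpolation at a level $\sigma$, add noise of strength $\tau$ with a score correction, and take $N$ Euler steps of size $h=1/N$. For fixed dimension, bounded displacement and exact fields, their tuning $\tau^2\asymp\sigma$ gives
$$
\operatorname{KL}\lesssim \frac h{\sigma^2}+\frac{h^2}{\sigma^3}.\tag{1}
$$
Their end-to-end theorem uses order $\varepsilon^{-6}$ steps for $W_1$ error $\varepsilon$. Their output-clipping corollary lowers this to $\varepsilon^{-4}$.

That work gives no lower bound on the number of steps, and its two counterexamples do not settle what smoothing and noise contribute in $W_1$. The first has infinite KL error for the ODE sampler, which is compatible with small $W_1$ error. The second shows that a regularity estimate fails without smoothing, but does not show that the sampler fails. We answer these questions with matching bounds.

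| Steps for $W_1$ error $\varepsilon$, fixed $d\ge3$ | Guan et al. (2026) | This paper |
|---|---|---|
| Score-corrected SDE | $O(\varepsilon^{-4})$ | $\Theta(\varepsilon^{-5/2})$ |
| ODE | no bound | $\Theta(\varepsilon^{-3})$ |

Euler's method is known to distort long-time transport in periodic and multiscale flows (Pavliotis et al., 2009; Frank and Gottwald, 2018). We show that a straight-line interpolation can contain such a flow, and that this gives the worst case. Appendix A discusses further related work. We make three contributions.

- **A Lower Bound for Every Tuning.** No choice of $(\sigma,\tau)$ achieves worst-case error $o(N^{-2/5})$. If $\sigma\le N^{-2/3}$, the worst-case error is at least a constant.
- **A Matching Upper Bound.** For every coupling in the cube and $0\le\tau^2\le2\sigma$, the total variation error is $O(h/(\sigma(\sigma+\tau)))$. This includes the ODE sampler.
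- **A Separation Between SDE and ODE Sampling.** The two bounds give the exact exponents $2/5$ and $1/3$.

## 2 Problem Setup and Examples

### 2.1 The Sampler and Its Worst-Case Error

Let $(Y_0,Y_1)$ be a coupled pair in $[-1,1]^d$, let $G\sim\mathcal N(0,I_d)$ be independent of it, and let $0<\sigma\le1$. Set
$$
D=Y_1-Y_0,\qquad S_t=Y_0+tD,\qquad X_t=S_t+\sigma G .
$$
Denote the density of $X_t$ by $q_t$. The exact fields are $v_t(x)=\mathbb E[D\mid X_t=x]$ and $s_t(x)=\nabla\log q_t(x)=-\mathbb E[G\mid X_t=x]/\sigma$. For $\tau\ge0$, the sampler is
$$
\widehat Z_0\sim q_0,\qquad \widehat Z_{k+1}=\widehat Z_k+h\Big(v_{kh}+\frac{\tau^2}2s_{kh}\Big)(\widehat Z_k)+\tau\sqrt h\,G_k,\tag{2}
$$
with independent standard Gaussian vectors $G_k$. With $\Pi$ the projection onto the cube, define
$$
\mathcal R(N,\sigma,\tau)=\sup_{\text{couplings}}W_1\big(\mathcal L(Y_1),\mathcal L(\Pi\widehat Z_N)\big).
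$$
Projection cannot increase this distance, so our lower bounds also hold for the unprojected output.

### 2.2 Two Hard Couplings

In both examples, $c>0$ is an absolute constant and $N$ exceeds an absolute constant. Put
$$
\mathcal E(\ell)=\frac{h(\ell+\tau^2)}{\ell^2(\ell+\tau)} .
$$

**Example 1.** Let $d=3$, $\sigma\le N^{-1/3}$ and $0\le\tau\le N^{-1/50}$. Write a point of $\mathbb R^3$ as $w=(\ell x,\ \ell y/\kappa,\ c_0z)$, and consider
$$
p=1+\tfrac14\cos x,\qquad J=c_0\big(1-\kappa\psi_y,\ \psi_x,\ p\cos y\big),\qquad \psi=m(x)\sin y\sin z.\tag{3}
$$
The scales $\ell,\kappa,c_0$ and the trigonometric polynomial $m$ are chosen in Appendix D. There is a coupling in the cube whose fields near the origin are $J/p$ and $\nabla\log p$ at all times, up to exponentially small errors. For a fixed Lipschitz function $f$ supported inside the cube, it satisfies
$$
\big|\mathbb Ef(\widehat Z_N)-\mathbb Ef(X_1)\big|\ge c\min\{1,\mathcal E(\sigma)\}.
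$$

The mechanism is easiest to see when $\ell=\sigma$ and $\tau^2\le\sigma$. Euler's method distorts the law of the fast phase $x$ by order $h/\sigma$. The transverse velocity then no longer averages to zero, so mass drifts a distance of order $h/\sigma$ in the second coordinate. The shear $\cos y$ divides that coordinate into stripes of width about $\sigma+\tau$, the thinnest that survive smoothing and noise. It carries neighboring stripes a constant distance apart. A fraction $h/(\sigma(\sigma+\tau))$ of the mass thus ends up far from where it belongs.

Very large noise requires a different example, in which nothing moves.

**Example 2.** Let $d=2$, $\sigma\le N^{-2/5}$, $\tau\ge N^{-1/50}$ and $h\tau^2\le6\sigma^2$. There is a coupling in the cube with $Y_0=Y_1$ such that
$$
\big|\mathbb E\,\Pi\widehat Z_N-\mathbb EY_1\big|\ge c\,h\sigma^{-3/2}.
$$

## 3 Sharp Sampling Rates

### 3.1 Upper and Lower Bounds

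**Theorem 1 (Total Variation Bound).** *Let $d\ge1$, $0<\sigma\le1$ and $0\le\tau^2\le2\sigma$. Every coupling in the cube satisfies*
$$
\operatorname{TV}\big(\mathcal L(X_1),\mathcal L(\widehat Z_N)\big)\le C_d\,\frac h{\sigma(\sigma+\tau)} .
$$

**Theorem 2 (Lower Bound for Every Tuning).** *There are absolute constants $c>0$ and $N_0$ such that, for $d\ge3$, $N\ge N_0$, $0<\sigma\le1$ and every $\tau\ge0$,*
$$
\mathcal R(N,\sigma,\tau)\ge c\min\left\{1,\ \sigma+\frac h{\sigma(\sigma+\min\{\tau,\sqrt\sigma\})}\right\}.
$$

### 3.2 Optimal Smoothing and Noise

**Corollary 1 (Exact Rates).** *Fix $d\ge3$ and let $N\ge N_0$. With constants depending only on $d$,*
$$
\mathcal R(N,\sigma,\tau)\asymp\min\left\{1,\ \sigma+\frac1{N\sigma(\sigma+\tau)}\right\}\qquad\text{for }0\le\tau^2\le2\sigma .
$$
*Moreover,*
$$
\inf_{\sigma,\tau}\mathcal R(N,\sigma,\tau)\asymp N^{-2/5},\qquad \inf_\sigma\mathcal R(N,\sigma,0)\asymp N^{-1/3}.
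$$
*These orders are attained at $(\sigma,\tau)=(N^{-2/5},N^{-1/5})$ and at $\sigma=N^{-1/3}$, respectively.*

*Proof.* Comparing both laws with $\mathcal L(\Pi X_1)$ gives
$$
W_1\big(\mathcal L(Y_1),\mathcal L(\Pi\widehat Z_N)\big)\le\sigma\sqrt d+2\sqrt d\,\operatorname{TV}\big(\mathcal L(X_1),\mathcal L(\widehat Z_N)\big).\tag{4}
$$
Apply the two theorems, and minimize $\sigma+h\sigma^{-3/2}$ and $\sigma+h\sigma^{-2}$. ∎

**Remark 1 (The Smoothed Target).** Let $\sigma\le\varepsilon\le c_d$. By (4) and Theorem 2, total variation error $\varepsilon$ for all couplings requires $N\gtrsim\sigma^{-3/2}/\varepsilon$, whatever $\tau$ is. By Pinsker's inequality, so does KL error $\varepsilon^2$. In this range the second term of (1) is unavoidable. Theorem 1 shows that the first is unnecessary for total variation.

**Remark 2 (Choice of Noise).** The tuning $\tau^2\asymp\sigma$ of Guan et al. is optimal in order. Larger noise can be worse: for $\sqrt\sigma\le\tau\le N^{-1/50}$, Example 1 has error at least $c\min\{1,h\tau/\sigma^2\}$.

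## 4 Conclusion

Over arbitrary couplings in a cube, sampler (2) converges at rate $N^{-2/5}$ with noise and $N^{-1/3}$ without it. These exponents limit any guarantee that uses only bounds on support and displacement.

The results concern constant-step Euler sampling with exact fields. The hard couplings depend on $(N,\sigma,\tau)$, and we do not claim that they are optimal-transport couplings, for which faster rates may hold. We do not track the dependence of $C_d$ on $d$, and the sharp rates for $d\le2$ remain open.

## References

- Bensoussan, Lions and Papanicolaou (1978). *Asymptotic Analysis for Periodic Structures.*
- Daneri and Székelyhidi (2017). Non-uniqueness and h-principle for Hölder-continuous weak solutions of the Euler equations. *Arch. Ration. Mech. Anal.*
- Debussche and Faou (2012). Weak backward error analysis for SDEs. arXiv:1105.0489.
- Frank and Gottwald (2018). A note on statistical consistency of numerical integrators for multi-scale dynamics. arXiv:1804.04208.
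- Guan, Balasubramanian and Kasiviswanathan (2026). Counterfactual generation via flow matching: coupling-sensitive end-to-end rates. arXiv:2610.01193.
- Han (2026). Displacement moments and path–terminal separation in Brownian interpolant sampling. arXiv:2610.37413.
- Li and Yan (2025). $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. *ICLR.*
- Liu, Olszewski and Xu (2026). Potential flow, stress, and straightness in flow matching. arXiv:2611.18343.
- Mou, Flammarion, Wainwright and Bartlett (2022). Improved bounds for discretization of Langevin diffusions. *Bernoulli.*
- Pavliotis, Stuart and Zygalakis (2009). Calculating effective diffusivities in the limit of vanishing molecular diffusion. arXiv:0806.3403.
- Stéphanovitch (2026). Lipschitz regularity in flow matching and diffusion models. arXiv:2604.06065.
- Talay and Tubaro (1990). Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.*
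- Xu, Deng, Cheng, Tian, Liu and Jaakkola (2023). Restart sampling for improving generative processes. *NeurIPS.*
- Xun and Price (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.

# Appendix

## A Additional Related-Work Details

Terminal errors can be smaller than path-space bounds suggest. This is known for smooth drifts (Mou et al., 2022), for diffusion models (Li and Yan, 2025), and for a particular coupled Brownian interpolant (Han, 2026). Stéphanovitch (2026) obtains nearly first-order Wasserstein rates for weakly log-concave targets. Liu et al. (2026) study the leading Euler error term in flow matching. Theorem 1 is uniform over couplings and has sharp dependence on $\sigma$ and $\tau$.

The query lower bound of Xun and Price (2026) concerns growing dimension and approximate scores. Ours concerns one scheme, with fixed dimension and exact fields. Xu et al. (2023) argue that noise contracts accumulated sampling error. Corollary 1 measures this benefit exactly for sampler (2).

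We borrow two standard tools: expansions of numerical invariant densities (Talay and Tubaro, 1990; Debussche and Faou, 2012) and homogenization correctors (Bensoussan et al., 1978). Our superposition of straight streams resembles the Mikado flows of Daneri and Székelyhidi (2017).

## B Reader's Guide and Proof Roadmap

Appendix C writes the one-step error as a divergence and sums it by a variance argument. Appendix D analyzes Euler's method for the periodic fields (3), and then realizes those fields by a coupling in the cube. Appendix E treats large noise, and Appendix F combines the examples.

Auxiliary symbols are local to each appendix. We write $\xi$ for standard Gaussian noise and $\varphi_v$ for the density of $\mathcal N(0,vI)$. A quantity is *negligible* if it is $O(N^{-j})$ for every $j$, uniformly over the admissible $\sigma$ and $\tau$.

## C Proof of Theorem 1

Constants here may depend on $d$. Put $\delta=h/\sigma$ and $\eta=h\tau^2/\sigma^2\le2\delta$. Since $\sigma+\tau\le3$, we may assume that $\delta$ is smaller than a constant of our choice.

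Rescale space by $1/\sigma$. Let $q^k$ be the rescaled density of $X_{kh}$, and let $P_k$ be the Markov operator of step $k$. For bounded measurable $u$, define
$$
e_k(u)=\int q^kP_ku-\int q^{k+1}u,\qquad \mathcal V_k(u)=\int q^k\big(P_k(u^2)-(P_ku)^2\big).
$$

### C.1 The One-Step Error

**Lemma 1.** *We have $|e_k(u)|\le C\delta^2\|u\|_\infty$. If $\eta>0$, then also $|e_k(u)|\le C\delta^2\sqrt{\mathcal V_k(u)/\eta}$.*

*Proof.* Write $S=S_{kh}/\sigma$, $U=hD/\sigma$, $X=S+G$ and $q=q^k$, so that $|U|\le C\delta$. The step is $x\mapsto x+V(x)+\sqrt\eta\,\xi$, where
$$
V(x)=\mathbb E\big[U-\tfrac\eta2G\mid X=x\big]=-\tfrac\eta2x+\mathbb E\big[U+\tfrac\eta2S\mid X=x\big].
$$
The posterior is an exponential family in $x$ with statistic $S$. Hence the first two derivatives of the last term are posterior central moments of orders two and three. Given $X$, the centered $S$ is minus the centered $G$. With $a(x)=1+\mathbb E[|G|^3\mid X=x]^{1/3}$, it follows that
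$$
|\nabla^jV|\le C\delta\,a^{j+1},\qquad j=0,1,2.\tag{5}
$$
By Jensen's inequality, $\|a(X)\|_{L^n}\le1+\|G\|_{L^n}$ for $n\ge3$. Thus $a(X)$ is sub-Gaussian, with constants depending only on $d$.

*Step 1: a divergence identity.* For $0\le r\le1$, let $\pi_r$ be the density of $S+rU+\sqrt{1-r\eta}\,G$. Then $\partial_r\pi_r+\nabla\cdot j_r=0$, where
$$
j_r(y)=\mathbb E\big[(U\varphi_{1-r\eta}+\tfrac\eta2\nabla\varphi_{1-r\eta})(y-S-rU)\big],\qquad j_0=qV .
$$
Put $\Phi_r(x)=x+rV(x)$. Piola's identity states that the columns of the adjugate matrix $\operatorname{adj}\nabla\Phi_r$ are divergence-free. With the chain rule, it gives
$$
\partial_r\big[\pi_r(\Phi_r)\det\nabla\Phi_r\big]=\nabla\cdot F_r,\qquad F_r=\operatorname{adj}(\nabla\Phi_r)\big[\pi_r(\Phi_r)V-j_r(\Phi_r)\big].
$$
The map $\Phi_1(x)-(1-\eta/2)x$ is bounded and has bounded derivative. So $\Phi_1$ is proper and has degree one, and the change-of-variables formula holds with the signed determinant. Injectivity is not needed.

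Let $\bar u(y)=\mathbb Eu(y+\sqrt\eta\,\xi)$ and $F=\int_0^1F_r\,dr$. Since $\int q^{k+1}u=\int\pi_1\bar u$,
$$
e_k(u)=\int\bar u(\Phi_1)\big[q-\pi_1(\Phi_1)\det\nabla\Phi_1\big]=-\int\bar u(\Phi_1)\,\nabla\cdot F.\tag{6}
$$

*Step 2: the size of $F$.* With $g_r=x-S+r(V(x)-U)$,
$$
F_r(x)=\operatorname{adj}(I+r\nabla V(x))\ \mathbb E\Big[\Big(V(x)-U+\frac{\eta g_r}{2(1-r\eta)}\Big)\varphi_{1-r\eta}(g_r)\Big].
$$
By (5), the inner parenthesis and its $x$-derivative carry a factor $\delta$. Differentiation in $r$ supplies a second factor $\delta$ in every term. The other factors, apart from the Gaussian density, are bounded by a power of $a(x)+|g_0|$. The density satisfies
$$
\varphi_{1-r\eta}(g_r)\le C\varphi_1(g_0)\,e^{C\delta a(x)|g_0|}.
$$
Since $F_0=0$, integration in $r$ gives
$$
|F|+|\nabla F|\le C\delta^2qM,\qquad M(x)=\mathbb E\big[(a(x)+|G|)^Ce^{C\delta a(x)|G|}\mid X=x\big].
$$
For small $\delta$, sub-Gaussianity gives $\mathbb EM(X)^4\le C$. The first claim now follows from (6).

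*Step 3: integration by parts.* If $\eta>0$, then (6) and Cauchy–Schwarz give
$$
|e_k(u)|=\Big|\int\nabla\bar u(\Phi_1)\cdot(\nabla\Phi_1)F\Big|\le C\delta^2\Big(\int q\,|\nabla\bar u(\Phi_1)|^2\Big)^{1/2}.
$$
Also $\nabla\bar u(y)=\eta^{-1/2}\mathbb E[\xi\,u(y+\sqrt\eta\,\xi)]$. Bessel's inequality therefore gives $\eta|\nabla\bar u(y)|^2\le\operatorname{Var}u(y+\sqrt\eta\,\xi)$, which proves the second claim. ∎

### C.2 Completion of the Bound

Take $|u_N|\le1$ and set $u_k=P_ku_{k+1}$. The terminal error tested against $u_N$ equals $\sum_ke_k(u_{k+1})$. By Lemma 1, it is at most $CN\delta^2=Ch/\sigma^2$ in absolute value.

For $\tau>0$, put $\mathcal V=\sum_k\mathcal V_k(u_{k+1})$ and $\Lambda=C\delta^2\sqrt{N/\eta}=Ch/(\sigma\tau)$. Lemma 1 and Cauchy–Schwarz bound the same error by $\Lambda\sqrt{\mathcal V}$. To control $\mathcal V$, note that
$$
\mathcal V_k(u_{k+1})=e_k(u_{k+1}^2)+\int q^{k+1}u_{k+1}^2-\int q^ku_k^2 .
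$$
Sum this identity and use $\mathcal V_k(u_{k+1}^2)\le4\mathcal V_k(u_{k+1})$. The result is $\mathcal V\le1+2\Lambda\sqrt{\mathcal V}$, so $\sqrt{\mathcal V}\le1+2\Lambda$. The error is thus at most $3\Lambda$ when $\Lambda\le1$, and trivially so otherwise. The smaller of the two bounds proves the theorem. ∎

## D Proof of Example 1

We first fix a finite family of trigonometric polynomials. We then choose $c_0\le1$ small, a constant $K$ large, and finally $N$ large. Implied constants do not depend on $K$.

### D.1 The Fast Coordinate

Write $\langle\cdot\rangle$ for the average over $x\in\mathbb T=\mathbb R/2\pi\mathbb Z$. For $\theta\in[0,1]$, put $\bar\theta=1-\theta$ and $u=(\bar\theta+\theta p'/2)/p$. Let $T_0$ advance densities under the step
$$
x\mapsto x+\beta u(x)+\sqrt{\beta\theta}\,\xi .
$$
On smooth functions, $T_0$ has a Taylor expansion $I+\beta\mathcal A_1+\beta^2\mathcal A_2+\cdots$ to any finite order. Each $\mathcal A_j$ takes values in mean-zero functions, because mass is conserved. Expanding the pushforward and the heat semigroup gives
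$$
\mathcal A_1(pg)=-(\mathcal Bg)',\qquad \mathcal Bg=\bar\theta g-\tfrac\theta2pg',
$$
$$
\mathcal A_2p=\tfrac12(u^2p)''-\tfrac\theta2(up)'''+\tfrac{\theta^2}8p''''=Q'',\qquad Q=\tfrac12u^2p-\tfrac{\theta^2}8p''.
$$

**Lemma 2 (Bias of the Fast Coordinate).** *The following hold uniformly in $\theta\in[0,1]$.*

1. *$\mathcal A_1$ has a right inverse $\mathcal A_1^{-1}$ on mean-zero functions, bounded in the $C^\infty$ topology.*
2. *There is $p_\beta=p(1+\beta\lambda)+O(\beta^2)$, smooth in $x$ and polynomial in $\beta$, with $T_0p_\beta-p_\beta=O(\beta^{52})$.*
3. *Some $\chi$ in a fixed finite family of trigonometric polynomials satisfies $\gamma:=\langle m\lambda'\rangle\ge c>0$, where $m=-\mathcal B\chi$.*

*Proof.* In the periodic variable $\int_0^xdx'/p(x')$, the operator $\mathcal B$ has Fourier symbol $\bar\theta-i\theta k/2$. On nonzero frequencies this is bounded away from zero, uniformly in $\theta$. To invert $\mathcal A_1$, take a primitive, discard its zero frequency, and divide by minus the symbol. This proves part 1, with continuous dependence on $\theta$.

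Set $f_0=p$ and $f_j=-\mathcal A_1^{-1}\sum_{i<j}\mathcal A_{j+1-i}f_i$. Then $p_\beta=\sum_{j\le50}\beta^jf_j$ satisfies part 2, with $\lambda=f_1/p$ and $(\mathcal B\lambda)'=Q''$.

The two numbers
$$
Q(\tfrac\pi2)-Q(-\tfrac\pi2)=-\frac{\theta\bar\theta}4,\qquad Q(0)-Q(\pi)=\frac{\theta^2}{16}-\frac{4\bar\theta^2}{15}
$$
never vanish together. Hence $Q$ is nonconstant, and so is $\lambda$. The same symbol argument shows that $\bar\theta\lambda+\frac\theta2p\lambda'$ is nonconstant. Integration by parts gives
$$
\gamma=\big\langle\chi'\,(\bar\theta\lambda+\tfrac\theta2p\lambda')\big\rangle .
$$
For each $\theta$, this is positive for some $\chi\in\{\pm\cos nx,\pm\sin nx:n\ge1\}$. Continuity in $\theta$ and compactness give part 3. ∎

### D.2 The Periodic Euler Chain

The function $\mathcal E$ is decreasing, and $\mathcal E(N^{-1/3})\le1$. Let $\ell$ be the smallest number with $\ell\ge\sigma$ and $\mathcal E(\ell)\le1$. Then $\ell\le N^{-1/3}$ and $\mathcal E(\ell)=\min\{1,\mathcal E(\sigma)\}\ge h$. Define
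$$
\kappa=\frac\ell{K(\ell+\tau)},\qquad a=\frac{c_0}\ell,\qquad b=\frac{\tau^2}{\ell^2},\qquad \theta=\frac b{a+b},
$$
$$
\beta=h(a+b),\qquad \mu=ha\kappa=\bar\theta\kappa\beta,\qquad \Delta=N\mu\beta .
$$
We have $c_0^2\mathcal E(\ell)/K\le\Delta\le1/K$ and $\beta\le\ell+\tau\le2N^{-1/50}$. For large $N$, it follows that
$$
h\le\mu\le\beta/K,\qquad \beta\le\Delta/K,\qquad \beta^{50}\le C\mu,\qquad \kappa,\ b\kappa^2,\ \tau^2/c_0^2\le1/K.\tag{7}
$$

Take $\chi$ and $m$ from Lemma 2, and write $A=\sin y\sin z$, so that $\psi=mA$. The *periodic chain* is recursion (2) with velocity $J/p$ and score $\nabla\log p$. In the coordinates $(x,y,z)$, it reads
$$
\begin{aligned}
x^+&=x+\beta u-\mu\psi_y/p+\sqrt{\beta\theta}\,\xi_1,\\
y^+&=y+\mu\psi_x/p+\sqrt{\nu_1}\,\xi_2,\\
z^+&=z+\nu_0\cos y+\sqrt{\nu_2}\,\xi_3,
\end{aligned}
\qquad \nu=(\nu_0,\nu_1,\nu_2)=h\,(1,\ b\kappa^2,\ \tau^2/c_0^2).
$$
Let $T$ advance densities on $\mathbb T^3$ under this step. It is an $L^1$ contraction. For small parameters, it is the pushforward by a diffeomorphism followed by a heat flow. Thus, for smooth $g$, the function $Tg$ is smooth in $(\beta,\mu,\nu)$, regarded as independent nonnegative parameters. Its derivatives are bounded in terms of finitely many derivatives of $g$, uniformly in $\theta$.

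The error will follow the profile
$$
g_t(y,z)=\cos(z-t\cos y)-\cos z,\qquad \partial_tg_t+\cos y\,\partial_zg_t=A_y,\qquad g_0=0.\tag{8}
$$

**Lemma 3 (Accumulation of the Error).** *The density $\rho_N=T^Np$ satisfies*
$$
\|\rho_N-p-\gamma\Delta\,pg_1\|_{L^1(\mathbb T^3)}\le C\Delta/K .
$$

*Proof.* We construct an approximate orbit of $T$.

*Step 1: the source of the error.* When $\mu=0$, the $(y,z)$ update preserves Lebesgue measure, so $T$ acts as $T_0$ on functions of $x$. Since $|\nu|\le C\mu$, Taylor's theorem gives
$$
Tp_\beta=T_0p_\beta+\mu H_\beta+O(\mu^2),\qquad H_\beta=\partial_\mu(Tp_\beta)\big|_{\mu=\nu=0}.
$$
Here $H_0=\psi_{yx}-\psi_{xy}=0$. Testing against functions of $(y,z)$ shows that
$$
\langle H_\beta\rangle=-A_y\langle m'p_\beta/p\rangle=\beta\gamma A_y+O(\beta^2).
$$
Hence $H_\beta=\beta(\gamma pA_y+H^\circ)+O(\beta^2)$, where $H^\circ$ is smooth and $\langle H^\circ\rangle=0$ for each $(y,z)$. Set $\omega=-\mathcal A_1^{-1}H^\circ$ and $\bar p=p_\beta+\mu\omega$. We have $T\omega-\omega=-\beta H^\circ+O(\beta^2+\mu)$. Using $\mu\beta=h\Delta$ and (7), we obtain
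$$
T\bar p-\bar p=h\Delta\,\big[\gamma pA_y+O(1/K)\big].\tag{9}
$$

*Step 2: an almost conserved coordinate.* The term of $T(pg)$ that is linear in $(\beta,\mu,\nu)$ equals $h\mathcal Mg$, where
$$
\mathcal Mg=\mathcal Dg-p\cos y\,g_z+\tfrac p2\big(b\kappa^2g_{yy}+\tau^2c_0^{-2}g_{zz}\big),
$$
$$
\mathcal Dg=-a\big[(1-\kappa\psi_y)g_x+\kappa\psi_xg_y\big]+\tfrac b2(pg_x)_x .
$$
Put $\Psi=y+\bar\theta\kappa\chi A$. Since $b\bar\theta=a\theta$,
$$
\mathcal D\Psi=-a\kappa A\,(m+\mathcal B\chi)'+a\bar\theta\kappa^2AA_y\,(m\chi'-m'\chi).
$$
The first term vanishes by the choice of $m$. Also $m=-\bar\theta\chi+\frac\theta2p\chi'$ gives $m\chi'-m'\chi=O(\theta)$, so the second term is $O(b\kappa^2)$.

Let $\hat g_t=g_t(\Psi,z)$. Because $\Psi_x=O(\kappa)$, the chain rule gives $\mathcal D\hat g_t=O(b\kappa^2)$. Moreover, $\hat g_t-g_t$ and its derivatives are $O(\bar\theta\kappa)=O(\mu/\beta)$. Therefore
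$$
\mathcal M\hat g_t=-p\cos y\,\partial_zg_t+O(1/K).\tag{10}
$$

*Step 3: the Taylor remainder.* Define
$$
\operatorname{Rem}[g]=T(p_\beta g)-p_\beta g-h\mathcal Mg .
$$
This is linear in $g$. For fixed $g$, it vanishes together with its first parameter derivatives at $(\beta,\mu,\nu)=0$. It is therefore $O(\beta^2)$ times a smooth norm of $g$, and so $\operatorname{Rem}[\hat g_t-g_t]=O(\mu\beta)$.

Since $g_t$ does not depend on $x$, the value of $\operatorname{Rem}[g_t]$ at $\mu=\nu=0$ is $g_t\,(T_0p_\beta-p_\beta)=O(\beta^{52})$. Its derivatives in $(\mu,\nu)$ are $O(\beta)$, so $\operatorname{Rem}[g_t]=O(\mu\beta)$ as well. With $\mu\beta\le h/K$ and (10), this yields
$$
T(p_\beta\hat g_t)-p_\beta\hat g_t=h\,\big[-p\cos y\,\partial_zg_t+O(1/K)\big].\tag{11}
$$

*Step 4: summation.* Put $\tilde\rho_k=\bar p+\gamma\Delta\,p_\beta\hat g_{kh}$. Then
$$
\tilde\rho_{k+1}-\tilde\rho_k=h\Delta\,\big[\gamma p\,\partial_tg_{kh}+O(1/K)\big].
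$$
By (8), (9) and (11), we have $T\tilde\rho_k-\tilde\rho_{k+1}=O(h\Delta/K)$. By (7), we also have $\tilde\rho_0=p+O(\Delta/K)$ and $\tilde\rho_N=p+\gamma\Delta pg_1+O(\Delta/K)$. Sum over $k$, using the $L^1$ contraction. ∎

We also need the periodic chain to move slowly in $\mathbb R^3$. Fix $r=1/200$.

**Lemma 4 (Confinement).** *For small $c_0$ and large $N$, the periodic chain $W_k$ in $\mathbb R^3$, started at any point, satisfies*
$$
\mathbb P\Big(\max_{k\le N}|W_k-W_0|>r/2+s\Big)\le Ce^{-cs^2/\tau^2},\qquad s>0.
$$
*The probability is zero if $\tau=0$.*

*Proof.* The last two coordinates have drift $O(c_0)$, so only the first needs an argument. With $\eta=\beta\theta$, its update is
$$
x^+=x+\tfrac\eta2(\log p)'(x)+\sqrt\eta\,\xi+O(ha).
$$
Omit the last term and expand the Markov operator as $P=I+\eta\mathcal G_1+\eta^2\mathcal G_2+\cdots$, where $\mathcal G_1g=(pg')'/(2p)$. Since $p$ is even, each $\mathcal G_j$ sends $x$, and every odd periodic function, to an odd periodic function. Two integrations invert $\mathcal G_1$ on odd periodic functions. Solving order by order gives a function $\Xi$ such that $\Xi(x)-x$ is periodic and uniformly smooth, and $P\Xi-\Xi=O(\eta^{50})=O(h)$.

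Along the full chain, $\ell\,\Xi(x_k)$ therefore has total conditional drift $O(c_0+\ell)$. Its martingale increments are Lipschitz functions of Gaussian variables, with total variance proxy $C\ell^2N\eta=C\tau^2$. The sub-Gaussian maximal inequality completes the proof. ∎

### D.3 Realization by Straight Lines

The field $J$ in (3) is a divergence-free trigonometric polynomial. We can thus write
$$
J(w)=c_0\sum_{j=1}^na_j\cos(k_j\cdot w+\phi_j),\qquad a_j\cdot k_j=0,\qquad n,\ |a_j|,\ \ell|k_j|\le C .
$$
For each $j$ and each sign, introduce a stream of particles with
$$
\text{initial density }\ \frac{1\pm\cos(k_j\cdot w+\phi_j)}{4n},\qquad \text{displacement }\ D=\pm2nc_0\,e^{\ell^2|k_j|^2/2}a_j .
$$
Add resting particles with density $\frac12+\frac{\sqrt e}4\cos x>0$. Each stream has a time-independent density, because $D\cdot k_j=0$. After convolution with $\mathcal N(0,\ell^2I)$, the total density is exactly $p$ and the total flux is exactly $J$. Decrease $c_0$ so that $|D|\le r$ and $\pi c_0\le r/2$.

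Let $B_j$ be the centered ball of radius $jr$. We obtain a coupling in the cube in three operations.

1. Keep the particles that start in $B_8$ and divide by their mass $\mathcal Z\asymp1$. Call the resulting pair $(Y_0',D)$.
2. Set $Y_0=Y_0'+\sqrt{\ell^2-\sigma^2}\,G'$, with $G'$ an independent standard Gaussian vector. Smoothing this pair at level $\sigma$ gives the same fields as smoothing $(Y_0',D)$ at level $\ell$.
3. Condition on $|Y_0|\le7/8$, and put $Y_1=Y_0+D$.

The next lemma controls the third operation.

**Lemma 5 (Truncation).** *Let $d\le3$, let $\sigma\le\ell$ with $\ell$ small, and let $|D|\le1/8$. Suppose that $q_t\ge e^{-1/(16\ell^2)}$ and $|s_t|\le C\ell^{-2}$ on $\{|w|\le1/8\}$. Conditioning on $|Y_0|\le7/8$ gives a coupling in the cube, and changes $v_t$ and $s_t$ on that ball by $O(e^{-1/(20\ell^2)})$.*

*Proof.* A discarded particle stays at distance at least $5/8$ from the ball. Together, these particles contribute at most $Ce^{-1/(8\sigma^2)}\le Ce^{-1/(8\ell^2)}$ to $q_t$, $q_tv_t$ and $\nabla q_t$ there. Divide by $q_t$. Renormalization does not affect the fields. ∎

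The hypotheses hold after the second operation, because $S_t'=Y_0'+tD$ lies in $B_9$. The discarded probability is negligible. In addition, the particles removed in the first operation stay at distance at least $2r$ from $B_5$. The final coupling therefore satisfies, on $B_5$ and for all $t\in[0,1]$,
$$
|\mathcal Zq_t-p|+|v_t-J/p|+|s_t-\nabla\log p|\le Ce^{-c/\ell^2}.\tag{12}
$$

### D.4 Completion of the Example

We compare the sampler for this coupling with the periodic chain. Events of negligible probability are omitted.

*Step 1: the sampler makes no long jumps.* Put $\eta=h\tau^2/\ell^2\le\beta$. By Lemma 5, while $|\widehat Z_k|\le1/8$ the update is, up to a negligible term,
$$
\widehat Z_{k+1}=(1-\tfrac\eta2)\widehat Z_k+\tfrac\eta2\bar S_k+h\bar D_k+\tau\sqrt h\,G_k .
$$
Here $\bar S_k\in B_9$ and $\bar D_k\in B_1$ are posterior means of $S'_{kh}$ and $D$. The initial point may be coupled to equal $Y_0'+\ell G$. Unrolling the recursion writes $\widehat Z_k$ as the sum of a point of $B_9$, a vector of length at most $r+o(1)$, and a centered Gaussian with coordinate variance at most $\ell^2+\tau^2$. By induction the sampler stays in $B_{11}$. Since $\eta\to0$, every step then has length less than $r$.

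*Step 2: near the origin the two chains agree.* Start both chains at the same point of $B_4$, at any grid time, with the same noise. By Lemma 4, the periodic chain moves at most $3r/4$. Its drift has Lipschitz constant
$$
O(\ell^{-1}+\tau^2\ell^{-2})=o(\ell^{-2}).
$$
So (12) and the discrete Grönwall inequality keep the chains a negligible distance apart. In particular, the sampler moves at most $r$.

*Step 3: distant starting points do not contribute.* By Step 1, a sampler path that starts outside $B_4$ can first enter $B_4$ only at a point outside $B_3$. By Step 2, it then never reaches $B_1$. For the periodic chain started from the infinite measure $p\,dw$, integrating Lemma 4 shows that negligible mass reaches $B_1$ from outside $B_4$.

Consequently, every fixed Lipschitz $f$ supported in $B_1$ satisfies
$$
\mathbb Ef(\widehat Z_N)-\mathbb Ef(X_1)=\mathcal Z^{-1}\int_{\mathbb R^3}f\,(\rho_N-p)\,dw+\text{negligible},\tag{13}
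$$
where $\rho_N$ is extended periodically.

*Step 4: the test function.* Take
$$
f(w)=\zeta(w_1,w_2)\,(1+\cos z)\,\mathbf 1\{|z|\le\pi\},
$$
with $\zeta\ge0$ a fixed smooth bump supported in the disc of radius $r/2$. The $(x,y)$-average of $pg_1$ is $(j_0-1)\cos z$, where $j_0<1$ is the average of $\cos(\cos y)$. The first two spatial periods, $2\pi\ell$ and $2\pi K(\ell+\tau)$, tend to zero. Hence
$$
\int f\,pg_1\,dw\longrightarrow\pi c_0(j_0-1)\int\zeta\ne0 .
$$
By Lemma 3, the integral in (13) has absolute value at least $\Delta(c-C/K)$. Fix $K\ge2C/c$. Since $\Delta\ge c_0^2\mathcal E(\ell)/K\ge c_0^2h/K$, the negligible term is absorbed. Finally $\mathcal E(\ell)=\min\{1,\mathcal E(\sigma)\}$, which proves Example 1. ∎

## E Proof of Example 2

Put $\ell=3\sigma$ and $L=N^{-1/25}\ge\ell$, and write points as $(\ell x,Ly)$. For small $|\alpha|$, consider the probability density
$$
q_\alpha(x,y)=\varphi_1(x)\varphi_1(y)\big(1+\alpha g(x,y)\big),\qquad g=(\cos x-e^{-1/2})\sin y .
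$$
Its $y$-marginal is standard Gaussian, and so has mean zero.

*Step 1: realization.* For $0<s\le1/3$ and $v=1-s^2$, the function $\varphi_1(x)e^{ix}$ is the convolution of $\varphi_{s^2}$ with $\varphi_v(x)e^{ix/v+s^2/(2v)}$. Apply this with $s=\sigma/\ell$ in $x$ and $s=\sigma/L$ in $y$. It shows that $q_\alpha$ is the $\sigma$-smoothing of a Gaussian density multiplied by $1+\alpha\tilde g$, where $|\tilde g|\le3$. For $|\alpha|\le1/3$, let $Y_0=Y_1$ have this law. We restrict it to the cube in Step 4.

*Step 2: contraction.* Put $U_\alpha=\log(1+\alpha g)$, $\eta_1=h\tau^2/\ell^2$ and $\eta_2=h\tau^2/L^2$. Then $\eta_2\le\eta_1\le2/3$ and $N\eta_2\ge N^{1/25}$. The sampler is
$$
x^+=(1-\tfrac{\eta_1}2)x+\tfrac{\eta_1}2\partial_xU_\alpha+\sqrt{\eta_1}\,\xi_1,\qquad
y^+=(1-\tfrac{\eta_2}2)y+\tfrac{\eta_2}2\partial_yU_\alpha+\sqrt{\eta_2}\,\xi_2 .
$$
For small $|\alpha|$, row $i$ of its Jacobian has absolute sum at most $1-\eta_i/4$. Each step thus contracts the maximum norm by the factor $1-\eta_2/4$. At negligible cost, we may replace the initial law by the standard Gaussian.

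*Step 3: the bias.* With this initialization, let $M(\alpha)=\mathbb Ey_N$. Differentiate the recursion $j$ times in $\alpha$. The $j$th derivative is multiplied by the same Jacobian, and coordinate $i$ gains a term $O(\eta_i)$ once the lower derivatives are bounded. Induction shows that the first three derivatives of $(x_k,y_k)$ are uniformly bounded. The symmetry $(\alpha,y)\mapsto(-\alpha,-y)$ makes $M$ odd. Hence
$$
M(\alpha)=\alpha M'(0)+O(|\alpha|^3).
$$

At $\alpha=0$, the coordinates are independent centered Gaussians with variances
$$
v_{i,k}=1+\frac{\eta_i}{4-\eta_i}\Big(1-(1-\tfrac{\eta_i}2)^{2k}\Big)\in[1,\tfrac65].
$$
Therefore
$$
M'(0)=\sum_{k<N}\tfrac{\eta_2}2\,(1-\tfrac{\eta_2}2)^{N-1-k}\,\big(e^{-v_{1,k}/2}-e^{-1/2}\big)\,e^{-v_{2,k}/2}.
$$
All terms are nonpositive. For $k\ge N/2$ we have $v_{1,k}\ge1+\eta_1/8$, and the geometric weights of these terms sum to at least $1/2$. So $M'(0)\le-c\eta_1$.

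Take $\alpha$ to be a small constant times $\sqrt{\eta_1}$. In the original units, the error in the mean is at least
$$
cL\eta_1^{3/2}=\frac c{27}\,h\sigma^{-3/2}\cdot Lh^{1/2}\tau^3\sigma^{-3/2}\ge\frac c{27}\,h\sigma^{-3/2},
$$
because $-\frac1{25}-\frac12-\frac3{50}+\frac35=0$.

*Step 4: restriction to the cube.* Since $\nabla U_\alpha$ is bounded, $(x_k,y_k)$ has uniformly Gaussian tails. In the original units, the chain thus stays in the ball of radius $1/16$ except with negligible probability. Lemma 5 applies, and the discarded probability is negligible. The contraction in Step 2 prevents the resulting drift errors from being amplified. So truncation and the final projection change both means by negligible amounts. ∎

## F Proof of Theorem 2

Padding a coupling with zero coordinates does not change the evolution of the others. Both examples are therefore available in every dimension $d\ge3$.

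*Smoothing bias.* Take $Y_0=Y_1=0$ and put $\eta=h\tau^2/\sigma^2$. Each coordinate of $\widehat Z_k$ is a centered Gaussian with variance $\sigma^2v_k$, where
$$
v_0=1,\qquad v_{k+1}=(1-\eta/2)^2v_k+\eta.\tag{14}
$$
By induction $v_k\ge1$, so $\mathcal R\ge c\sigma$. This proves the theorem when $\sigma>N^{-1/3}$, since then $h/\sigma^2\le\sigma$. Assume from now on that $\sigma\le N^{-1/3}$.

*Moderate noise: $\tau\le N^{-1/50}$.* In Example 1 we have $f\circ\Pi=f$ and $|\mathbb Ef(X_1)-\mathbb Ef(Y_1)|\le C\sigma$. Hence
$$
\mathcal R\ge c\min\{1,\mathcal E(\sigma)\}-C\sigma .
$$
Together with $\mathcal R\ge c\sigma$, this gives $\mathcal R\gtrsim\min\{1,\sigma+\mathcal E(\sigma)\}$. We always have $\mathcal E(\sigma)\ge h/(\sigma(\sigma+\tau))$, and $\mathcal E(\sigma)\ge\frac12h\sigma^{-3/2}$ when $\tau\ge\sqrt\sigma$. This is the claimed bound.

*Large noise: $\tau>N^{-1/50}$.* Now $\tau\ge\sqrt\sigma$, so it suffices to show that $\mathcal R\gtrsim\min\{1,h\sigma^{-3/2}\}$. If $\sigma>N^{-2/5}$, this follows from $\mathcal R\ge c\sigma$. If $\eta>6$, then (14) gives terminal variance at least $4^{N-1}h\tau^2\ge1$, and so $\mathcal R\ge c$. The remaining case is Example 2. ∎
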